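# Exploratory Hierarchical Factor Analysis without Model Assumptions: Near-Optimal Entrywise Fit in Polynomial Time for a Fixed Number of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical factor model explains a covariance matrix by orthogonal factors whose item sets are nested or disjoint. The available guarantee for learning the nesting assumes that such a model holds exactly, imposes rank conditions on it, and requires combinatorial optimization problems to be solved. It does not say whether a given matrix is hierarchical at all. We prove three results for the class of all models with at most $T$ layers, any number of factors, and nonnegative unique variances.

First, for each fixed $T$, we give a deterministic algorithm that is polynomial in the number of items $J$ and in $1/\eta$. Whenever some model in the class reproduces a correlation matrix to within $\eta$ in every entry, the algorithm returns a model in the class with no more free loadings and with residuals at most $6\eta$. No condition is placed on the loadings. This gives an oracle inequality under arbitrary misspecification, and recovery from Gaussian samples of every hierarchy that is the unique most parsimonious exact fit. Second, a covariance matrix belongs to the class if and only if all its principal submatrices up to a size depending only on $T$ do. Third, when $T$ is part of the input, approximate fitting is NP-hard. The degree of our polynomial grows quickly with $T$, so the algorithm is of theoretical rather than immediate practical use.

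## 1 Introduction

Theories of ability and personality commonly arrange traits from the broad to the narrow (e.g., Carroll, 1993). Hierarchical factor models express this arrangement through the zero pattern of a loading matrix (Schmid and Leiman, 1957; Yung et al., 1999). The bi-factor model of Holzinger and Swineford (1937) is the two-layer case. When the pattern is unknown, the investigator wants to know whether any hierarchy accounts for the observed correlations and, if so, which is the simplest.

Qiao, Chen and Ying (2025b), extending their bi-factor method (2025a), gave the first identifiability and consistency theory for this problem. Three difficulties remain. First, their theory assumes an exactly correct model, whereas factor models for real items are approximations (MacCallum and Tucker, 1991). Second, it requires rank conditions that exclude, for example, two items of one group with proportional loadings. Third, it assumes that certain discrete likelihood problems are solved globally, which the authors regard as beyond polynomial-time algorithms. Their implementation uses random starts, so a poor fit may reflect either the absence of a hierarchy or an unsuccessful search.

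We remove all three assumptions when the number of layers $T$ is bounded and fit is measured by the largest absolute residual. Our main result, Theorem 2, is a polynomial-time algorithm that competes with every model having at most $T$ layers. It loses a factor of at most six in fit and nothing in the number of free loadings. The factor does not depend on $T$, the number of items, the number of factors, or the loadings.

Theorem 3 derives an oracle inequality, a test of approximate hierarchical structure, and exact recovery of any hierarchy that is the unique most parsimonious fit. For every structure allowed by Qiao et al. (2025b), almost all loadings have this uniqueness property (Proposition 1).

Two further results describe the class itself. Theorem 1 shows that, as in Spearman's (1927) tetrad criterion for a single factor, a failure of exact hierarchical structure is always visible on a number of items that is bounded in terms of $T$. Theorem 4 shows that the running time cannot also be polynomial in $T$ unless P = NP.

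Several lines of work are related. Identifiability for a known loading pattern is studied by Fang et al. (2021), Sturma et al. (2025), and Cui and Xu (2026). Huang et al. (2022) learn latent hierarchies from rank constraints under a correctly specified model. Parshakova et al. (2023) fit multilevel low-rank matrices and choose the partition heuristically. Worst-case entrywise approximation is known for tree metrics (Agarwala et al., 1999) and for matrices of fixed rank (Chierichetti et al., 2017). Our problem combines an unknown tree with continuous loadings, and the rank may be proportional to the number of items. To our knowledge, no comparable guarantee has been published for it, even with two layers.

Section 2 presents the model class, the method and its guarantees. Section 3 treats computational complexity, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Hierarchical Factor Analysis of an Arbitrary Covariance Matrix

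### 2.1 Constraints of the model class

A *hierarchy* $H$ on the items $1,\dots,J$ consists of a tree with root $0$ and a map $\tau$ from items to nodes. The nodes other than $0$ are the *factors*. Let $\pi(k)$ be the set of factors on the path from $0$ to $k$, including $k$, and put $d(k)=|\pi(k)|$. Thus $\pi(0)=\emptyset$.

Let $v_k$ be the set of items assigned to $k$ or to a descendant of $k$. Factors with $v_k=\emptyset$ are deleted. Two hierarchies are the same if their factors have the same sets $v_k$, counted with multiplicity. The *number of layers* is $\max_k d(k)$. The *size* is the number of free loadings,
$$p(H)=\sum_j d(\tau(j))=\sum_{k\ne0}|v_k|.$$

A *model* on $H$ has covariance matrix $\Lambda\Lambda^\top+\Psi$, where row $x_j$ of $\Lambda$ vanishes outside $\pi(\tau(j))$ and $\Psi$ is diagonal and nonnegative. Write $\mathcal M(H)$ for the set of these matrices. It is closed, because the diagonal of the matrix bounds the loadings. For $T\ge1$, a matrix is *$T$-hierarchical* if it lies in $\mathcal M(H)$ for some $H$ with at most $T$ layers.

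**Remark 1.** Constraints C1–C4 of Qiao et al. (2025b) describe a subclass. They require a general factor, assign all items to leaves, and give every other factor at least two children. They also require $|v_k|\ge3$ for all factors and $|v_k|\ge7$ for non-leaves. Our class additionally permits a missing general factor, items without a group factor, small groups, several factors on one item set, and zero loadings or unique variances. Both the output of our method and its competitors range over this larger class.

Let $\|\cdot\|_\infty$ denote the largest absolute entry. The rows $x_j$ *fit* a symmetric matrix $S$ *at level* $\eta$ if
$$|x_i\cdot x_j-S_{ij}|\le\eta\quad(i\ne j),\qquad \|x_j\|^2\le S_{jj}+\eta .$$
This holds if and only if $\|S-\Lambda\Lambda^\top-\Psi\|_\infty\le\eta$ for some nonnegative diagonal $\Psi$. A fit at level zero is *exact*.

The *branches* at a node $k$ are the sets $v_l$ for the children $l$ of $k$, together with the singletons $\{j\}$ for which $\tau(j)=k$. They partition $v_k$. Write $x^{[k]}$ for $x$ with its coordinates outside $\pi(k)$ set to zero. If $j\in v_k$ and $i$ is outside the branch at $k$ containing $j$, then
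$$x_i\cdot x_j=x_i\cdot x_j^{[k]}=x_i^{[k]}\cdot x_j^{[k]}. \tag{1}$$

**Theorem 1.** *For every $T\ge1$ there is a least integer $f(T)$ with the following property: a covariance matrix of any order is $T$-hierarchical if and only if all its principal submatrices of order at most $f(T)$ are. It satisfies*
$$2^T-1\le f(T)\le(3T+3)^{3(T+1)^2}.$$

**Remark 2.** The submatrices may be fitted by unrelated trees, and no uniqueness is assumed. The analogous question for a fixed number of unrestricted factors was posed by Drton et al. (2007). Drton and Xiao (2010) answered it for at most two factors, and Draisma (2010) for the Zariski closure of the model. In Theorem 1 the number of factors is unbounded. Deleting a redundant branch of a shallow tree, as our proof does, is a familiar device in graph theory (Gajarský and Hliněný, 2015). Gajarský et al. (2025) prove related finiteness results for represented matroids.

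### 2.2 An overview of the proposed method

A natural strategy is to estimate the general factor, subtract it, and continue within each group. Without conditions on the loadings this is unstable. If all groups but one have tiny loadings, the between-group covariances say almost nothing about the general factor.

Our method therefore does not try to identify individual factors. It enumerates a *core*: a bounded part of the tree, together with a bounded set of *anchor* items and their loadings. Every other item receives a list of loading vectors on the core that are compatible with the anchors. The lists may be long, and may place an item in quite different parts of the tree.

The main step is to show that, for a suitable core, all choices from the lists give nearly the same inner products. Any substantial covariance left unexplained then joins two items in the same subtree outside the core. The connected components of this relation can be fitted separately. Their lists are passed down the recursion as constraints and nothing is subtracted from the input, so errors do not accumulate across layers.

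### 2.3 Anchor method for learning the hierarchy

The input is a symmetric matrix $S$ with entries in $[-2,2]$ and a tolerance $\eta\in(0,2]$. Put
$$\beta=\tfrac{12}{11}\eta,\qquad m=T+(16T)^T,\qquad q=\{3m(T+1)\}^{T+1},$$
so that $6\eta=11\beta/2$. Let $\Gamma$ be the set of multiples of $\eta/(44T)$ in $[-2,2]$. A *grid vector* has all its entries in $\Gamma$. For a finite set $Y$ of vectors, define
$$\operatorname{aconv}Y=\Big\{\sum_{y\in Y}c_yy:\ \sum_{y\in Y}|c_y|\le1\Big\},\qquad \operatorname{aconv}\emptyset=\{0\}.$$

A *subproblem* $(V,t,(L_j))$ consists of a set $V$ of items, an integer $0\le t\le T$, and lists $L_j\subseteq\Gamma^t$ for $j\in V$. A *solution at level* $b$ is a model on $V$ with at most $T$ layers such that:

- its rows are grid vectors and fit $S_{[V,V]}$ at level $b$;
- its tree begins with a path $0=\rho_0,\rho_1,\dots,\rho_t$, and $v_{\rho_t}=V$;
- the loadings of each item $j$ on $\rho_1,\dots,\rho_t$, called its first $t$ entries, form a vector in $L_j$.

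A *core* for this subproblem has three parts.

1. A tree $C$ with at most $q$ nodes and at most $T$ layers. It consists of the path $\rho_0,\dots,\rho_t$ and descendants of $\rho_t$. Let $C^+$ consist of $\rho_t$ and its descendants.
2. A set $Q\subseteq V$ of at most $q$ anchors. Each $a\in Q$ has a node $\tau(a)\in C^+$ and a grid row $x_a$ supported on $\pi(\tau(a))$, whose first $t$ entries lie in $L_a$. These rows fit $S_{[Q,Q]}$ at level $\beta$.
3. Three subsets $P_{k1},P_{k2},P_{k3}$ of $Q$ for each $k\in C^+$.

Given a core, define
$$Z_k=\bigcap_{s=1}^3\tfrac98\operatorname{aconv}\{x_a^{[k]}:a\in P_{ks}\},\qquad k\in C^+ .$$
For $j\in V\setminus Q$, let $L_{jk}$ be the set of grid vectors $y\in Z_k$ whose first $t$ entries lie in $L_j$ and which satisfy
$$\|y\|^2\le S_{jj}+\beta,\qquad |y\cdot x_a-S_{ja}|\le\beta\quad(a\in Q).$$
Since $Z_k$ is supported on $\pi(k)$, we may regard $L_{jk}$ as a subset of $\Gamma^{d(k)}$.

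> **Algorithm 1.** $\mathrm{Fit}(V,t,(L_j))$
>
> 1. Carry out Steps 2–4 for every core.
> 2. Form a graph on $V\setminus Q$. Join $i\ne j$ if there exist $y\in\bigcup_kL_{ik}$ and $y'\in\bigcup_kL_{jk}$ with $|y\cdot y'-S_{ij}|>6\eta$.
> 3. For each connected component $W$, collect the following options.
>    - If $W=\{j\}$, assign $j$ to any $k\in C^+$ with any row in $L_{jk}$.
>    - If $|W|\ge2$, call $\mathrm{Fit}(W,d(k)+1,(L_{jk}\times\Gamma))$ for each $k\in C^+$ with $d(k)<T$. If a model is returned, identify its first $d(k)$ factors with $\pi(k)$ and treat its other factors as new.
> 4. If some component has no option, discard the core. Otherwise combine the anchors with an option of smallest size for each component.
> 5. Return a combined model of smallest size, or report failure if there is none.

We run the algorithm with $V=\{1,\dots,J\}$, $t=0$, and each $L_j$ containing the empty vector. If it returns rows $\hat x_j$, we set $\hat\psi_j=\max(S_{jj}-\|\hat x_j\|^2,0)$ and $\hat\Sigma=\hat\Lambda\hat\Lambda^\top+\hat\Psi$.

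### 2.4 Theoretical results

**Theorem 2.** *Fix $T\ge1$. Let $S$ be any symmetric $J\times J$ matrix with entries in $[-2,2]$, and let $0<\eta\le2$.*

*(a) Any model returned by Algorithm 1 has at most $T$ layers and satisfies $\|S-\hat\Sigma\|_\infty\le6\eta$.*

*(b) If a model with at most $T$ layers and size $p$ has a covariance matrix $\Sigma$ with $\|S-\Sigma\|_\infty\le\eta$, then the algorithm returns a model of size at most $p$.*

*(c) The algorithm uses at most $(2+J/\eta)^{c(T)}$ arithmetic operations and comparisons, where $c(T)=2^{O(T^2\log(T+1))}$.*

The statistical consequences need only an entrywise accurate input.

**Condition 1.** The population matrix $\Sigma^*$ is a correlation matrix, $S$ is symmetric, and $\|S-\Sigma^*\|_\infty\le\varepsilon$ for a known $\varepsilon\in(0,1/2]$.

Let $\Delta_p$ be the $\|\cdot\|_\infty$ distance from $\Sigma^*$ to the models with at most $T$ layers and size at most $p$. Put $\Delta=\min_p\Delta_p$. For a hierarchy $H^\circ$ with at most $T$ layers and $\Sigma^\circ\in\mathcal M(H^\circ)$, define the *margin*
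$$\delta=\inf\big\{\|\Sigma-\Sigma^\circ\|_\infty:\ \Sigma\in\mathcal M(H),\ H\ne H^\circ,\ p(H)\le p(H^\circ),\ H\text{ has at most }T\text{ layers}\big\}.$$

**Theorem 3.** *Suppose that Condition 1 holds.*

*(a) Run the algorithm with $\eta=\varepsilon,2\varepsilon,\dots$, up to $2$. For each $p\ge0$ there is a first output $\hat\Sigma_p$ of size at most $p$, and*
$$\|\hat\Sigma_p-\Sigma^*\|_\infty\le6\Delta_p+13\varepsilon .$$

*(b) Let $0\le\xi\le1$ and $\eta=\xi+\varepsilon$. Failure implies $\Delta>\xi$, and success implies $\Delta\le6\xi+7\varepsilon$.*

*(c) Let $\Sigma^\circ\in\mathcal M(H^\circ)$ have margin $\delta$, and suppose that $\|\Sigma^*-\Sigma^\circ\|_\infty\le\xi$. For every $\eta\le2$ with $\xi+\varepsilon\le\eta<\delta/7$, the algorithm returns the hierarchy $H^\circ$.*

**Corollary 1.** *Let $X_1,\dots,X_N$ be independent mean-zero Gaussian vectors whose covariance is a correlation matrix $\Sigma^*$. Let $S=N^{-1}\sum_nX_nX_n^\top$ and $\alpha\in(0,1)$, and suppose that*
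$$\varepsilon_N=4\sqrt{\log(4J^2/\alpha)/N}\le1/2 .$$
*With probability at least $1-\alpha$, Condition 1 holds with $\varepsilon=\varepsilon_N$. Suppose further that $\Sigma^*\in\mathcal M(H^\circ)$ has margin $\delta>0$ and that*
$$N>784\,\delta^{-2}\log(4J^2/\alpha).$$
*On the same event, the choice $\eta=\varepsilon_N$ returns $H^\circ$. For fixed $T$, the running time is polynomial in $J$ and $N$.*

**Remark 3.** The margin is a distance to finitely many closed sets. It is therefore positive exactly when $H^\circ$ is the unique smallest hierarchy, among those with at most $T$ layers, that reproduces $\Sigma^\circ$. When it is zero, a different and no larger hierarchy gives the same Gaussian distribution, and no method can be consistent for both. Thus, for fixed $T$, every hierarchy identified by parsimony is recovered by a polynomial-time algorithm. The margin need not be known. It may decrease with $J$.

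**Proposition 1.** *Let $H^\circ$ satisfy C1–C4. For Lebesgue-almost all loadings and any unique variances, $H^\circ$ is the unique smallest hierarchy reproducing its covariance matrix, among hierarchies with any number of layers. In particular, $\delta>0$.*

## 3 Computation

Theorem 2 bounds the number of layers but not the number of factors or of children per factor. We now show that the bound on layers is needed.

An *elimination forest* of a graph $G$ is a rooted forest on its vertices in which the two ends of every edge are an ancestor and a descendant. The *tree-depth* $\operatorname{td}(G)$ is the least possible number of vertices on a longest root-to-leaf path of such a forest. Computing it is NP-hard (Pothen, 1988), and so is approximating it within a factor of $1.0003$ (Bonnet et al., 2025, Theorem 1.1).

Let $G$ have $n$ vertices. Assign the standard basis vector $e_u\in\mathbb R^n$ to each vertex $u$. Assign $(3e_u+4e_w)/5$ to each edge $uw$, oriented arbitrarily. Take two copies of each vector, and let $\Sigma_G$ be their Gram matrix. It is a rational correlation matrix.

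**Theorem 4.** *If $\operatorname{td}(G)\le T$, then $\Sigma_G$ is $T$-hierarchical. If $\operatorname{td}(G)>T$, then every $T$-hierarchical matrix $\Sigma$ satisfies*
$$\|\Sigma_G-\Sigma\|_\infty>\frac1{200n^2}.$$
*Consequently, unless $\mathrm P=\mathrm{NP}$, no algorithm satisfying Theorem 2(a) and (b) runs in time polynomial in the input length, $T$ and $1/\eta$. This remains true if the size guarantee is dropped, the factor $6$ is replaced by any fixed polynomial in $J$, and $1.0003\,T$ layers are allowed.*

**Remark 4.** Chan et al. (2022) study changes of basis that minimize the tree-depth of a matrix, and Briański et al. (2024) prove that the associated matroid parameter is NP-hard to compute. Theorem 4 is a counterpart for orthogonal factors, unknown unique variances and approximate fit.

## 4 Discussions

For a bounded number of layers, a near-best fitting and parsimonious hierarchy can be found in polynomial time for any correlation matrix. Theorem 3 uses the data only through Condition 1. It therefore applies to any entrywise accurate estimate of a latent correlation matrix, even one that is not positive semidefinite.

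The results have limits. Algorithm 1 is too slow to run as written, and we report no numerical study. Its guarantee concerns the largest residual and not the likelihood. Its output need not satisfy C1–C4, although it does in the setting of Theorem 3(c) whenever $H^\circ$ does. Finally, Theorem 1 concerns exact fit.

We leave open whether the exponent of $J$ can be made independent of $T$, whether a constant-factor guarantee holds for the least-squares or likelihood discrepancy, and how fast $f(T)$ grows.

# Appendix

Sections A and B prove Theorems 1 and 2. Section C proves Theorem 3 and Corollary 1, Section D proves Proposition 1, and Section E proves Theorem 4. The lower bound in Section A uses Theorem 4, whose proof is independent of the others.

## A Proof of Theorem 1

**Lemma 1.** *Let $r\ge1$. In a hierarchy with at most $T$ layers, any set of more than $r^{T+1}$ items contains $r+1$ items that lie in distinct branches at one node.*

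*Proof.* Otherwise the set meets at most $r$ branches at every node. By induction from the bottom, it has at most $r^{T+1-d(k)}$ items in $v_k$. Take $k=0$. ∎

For the upper bound, put
$$b=(6T+3)^{T+1}+(2T)^{T+1},\qquad D=\{(T+1)^2+1\}^{T+1}.$$
Then
$$(T+1)(b+1)D\le\{2(8T+3)(T^2+2T+2)\}^{T+1}<(3T+3)^{3(T+1)}. \tag{2}$$

Principal submatrices of a $T$-hierarchical matrix are $T$-hierarchical. It therefore suffices to rule out a covariance matrix $\Sigma$ of order $J>(3T+3)^{3(T+1)^2}$ that is not $T$-hierarchical although all its proper principal submatrices are. Suppose that $\Sigma$ is such a matrix. We find a set of items $A^*$ that can be inserted into any exact model of the other items.

**Step 1: a reference model.** Fix an item $j_0$. Take an exact model with at most $T$ layers and rows $u_j$ for the remaining items. For a branch $A$ at a node $k$, define
$$R_A=\big(\Sigma_{ij}-u_i^{[k]}\cdot u_j^{[k]}\big)_{i,j\in A}.$$
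We may assume that the graph of nonzero off-diagonal entries of each $R_A$ is connected. To arrange this, work downwards and replace the subtree of a disconnected branch by one copy for each component. This changes no inner product and adds no layer.

By Lemma 1 and (2), some node $k$ has more than $(T+1)(b+1)D$ branches. Fix this node and call its branches *blocks*.

Regard $u_i^{[k]}$ as a vector in $\mathbb R^T$, padding with zeros. For $j\in v_k$ define the *feature*
$$\phi_j=(u_j^{[k]},\Sigma_{jj_0})\in\mathbb R^{T+1}.$$
Let $B(\phi,\phi')$ be the inner product of the first $T$ coordinates. For $i\ne j_0$, let $w_i(\phi)$ be the inner product of $u_i^{[k]}$ with the first $T$ coordinates of $\phi$. Let $w_{j_0}(\phi)$ be the last coordinate. Then $w_i=B(\phi_i,\cdot)$ for $i\in v_k$, and by (1),
$$\Sigma_{ij}=w_i(\phi_j)\quad\text{whenever }j\in v_k\text{ and }i\text{ is outside the block of }j. \tag{3}$$

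**Step 2: choice of $A^*$.** For each block $A$, the least number of layers in an exact model of $R_A$ lies in $\{0,\dots,T\}$. More than $(b+1)D$ blocks share one value $h$. For each of these, let $\Phi_A\in\mathbb R^{(T+1)^2}$ list $T+1$ features of items of $A$, with repetition allowed, that span all the features of $A$.

The polynomials of degree at most $T+1$ on $\mathbb R^{(T+1)^2}$ form a space of dimension at most $D$. Choose a family of at most $D$ of these blocks whose evaluation functionals on this space span those of all the others. Remove the family and repeat until $b+1$ disjoint families have been chosen. Some block $A^*$ with value $h$ remains. It has the following property.

**(P)** If a polynomial of degree at most $T+1$ is nonzero at $\Phi_{A^*}$, then each family contains a block $A$ such that it is nonzero at $\Phi_A$.

Now take an exact model for all items outside $A^*$, with a hierarchy $H'$ of at most $T$ layers and rows $x_i$. From here on, nodes and branches refer to $H'$.

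**Step 3: most items are regular.** Call $a\in v_k\setminus A^*$ *regular* if there is a node $l_a$ on its path, possibly the root, such that $y_a=x_a^{[l_a]}$ satisfies
$$y_a\cdot x_i=w_i(\phi_a)\quad\text{for every }i\notin A^*. \tag{4}$$
We claim that at most $(6T+3)^{T+1}$ blocks contain an irregular item.

Otherwise Lemma 1 gives $6T+4$ irregular items, from different blocks, in distinct branches at a node $l$. Their vectors $(x_c^{[l]},\phi_c)$ lie in a space of dimension at most $2T+1$. Three times in succession, remove a basis of the span of the remaining vectors. Some item $a$ remains, and its vector is in the span of each of the three disjoint bases.

Fix $i\notin A^*$. By (1) and (3), the equality $x_c^{[l]}\cdot x_i=w_i(\phi_c)$ holds for every selected item $c$ that shares neither a block nor a branch at $l$ with $i$. There are at most two exceptions. The equality thus holds on one whole basis, and by linearity it holds for $a$. Hence $a$ is regular, a contradiction.

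**Step 4: a linear embedding.** Let $a$ and $c$ be regular, possibly equal. The product $y_a\cdot(x_c-y_c)$ can be nonzero only if $l_c$ is a strict ancestor of $l_a$. This cannot hold in both directions, so $y_a\cdot y_c$ equals $y_a\cdot x_c$ or $y_c\cdot x_a$. By (4),
$$y_a\cdot y_c=B(\phi_a,\phi_c).$$
It follows that every linear relation among regular features also holds among the $y_a$. Thus $E\phi_a=y_a$ defines a linear map $E$ on the span $U$ of the regular features, and
$$E\phi\cdot E\phi'=B(\phi,\phi'),\qquad E\phi\cdot x_i=w_i(\phi)\quad(\phi,\phi'\in U,\ i\notin A^*). \tag{5}$$

The range of $E$ has dimension at most $\operatorname{rank}B=T$. Choose at most $T$ vectors $y_a$ spanning it, and let $\mathcal N$ be the union of their paths $\pi(l_a)$. Every vector in the range is supported on $\mathcal N$.

For regular items put $z_a=x_a-y_a$. By (5),
$$z_a\cdot z_c=x_a\cdot x_c-B(\phi_a,\phi_c). \tag{6}$$
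By (3), this vanishes when $a$ and $c$ are in different blocks.

We claim that at most $(2T)^{T+1}$ blocks contain a regular item with $z_a$ nonzero somewhere on $\mathcal N$. Otherwise there are $2T+1$ such items, from different blocks, in distinct branches at a node $l$. The set $\mathcal N$ contains at most $T$ children of $l$. Discard the items below those children. For the remaining items, at least $T+1$ in number, the vectors $z_a^{[l]}$ are nonzero. They are also orthogonal, since $z_a^{[l]}\cdot z_c^{[l]}=z_a\cdot z_c=0$. This is impossible in dimension $d(l)\le T$.

**Step 5: good blocks.** Call a block other than $A^*$ *good* if all its items are regular and their vectors $z_a$ vanish on $\mathcal N$. At most $b$ blocks fail this test. Hence one of the $b+1$ families, say $\mathcal B$, consists of good blocks.

Let $A$ be good. For $a\in A$, the vector $y_a$ is the restriction of $x_a$ to $\mathcal N$. By (6), the $z_a$ fit $R_A$ exactly. Two items joined by a nonzero entry of $R_A$ therefore share a factor outside $\mathcal N$, so their paths have the same deepest node in $\mathcal N\cup\{0\}$. By connectedness, this node is a common node $l(A)$ for all items of $A$. Consequently,
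$$y_a\text{ is supported on }\pi(l(A))\quad(a\in A),\qquad h\le T-d(l(A)). \tag{7}$$

**Step 6: insertion of $A^*$.** Take any linear form vanishing on $U$ and apply it to one of the listed features in $\Phi$. The resulting polynomial vanishes on $\mathcal B$, so by (P) it vanishes at $\Phi_{A^*}$. Thus all features of $A^*$ lie in $U$.

Extend $E$ linearly to $\mathbb R^{T+1}$. Let $\mathcal N^*$ be the union of the supports of $E\phi_j$ for $j\in A^*$, and choose $\min(|\mathcal N^*|,T+1)$ of its factors. For each chosen factor, some listed feature in $\Phi_{A^*}$ has an image under $E$ that is nonzero at that factor. This coordinate is a linear form in $\Phi$.

Apply (P) to the product of these forms. By (7), all chosen factors lie in $\pi(l(A))$ for a single $A\in\mathcal B$. That path has at most $T$ factors, so we have chosen all of $\mathcal N^*$.

Take an exact $h$-layer model of $R_{A^*}$, with rows $z_j^*$, and attach it below $l(A)$ using new factors. By (7), the resulting hierarchy has at most $T$ layers. For $j\in A^*$ set
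$$x_j=E\phi_j+z_j^*.$$
This row is supported on the path of $j$. For $i\notin A^*$, (5) and (3) give $x_i\cdot x_j=\Sigma_{ij}$. Within $A^*$, the first identity in (5) and the definition of $R_{A^*}$ give the correct inner products and $\|x_j\|^2\le\Sigma_{jj}$. Thus $\Sigma$ is $T$-hierarchical, a contradiction.

**The lower bound.** A path on $n$ vertices has tree-depth $\lceil\log_2(n+1)\rceil$. Let $G$ be the path on $2^T$ vertices. By Theorem 4, $\Sigma_G$ is not $T$-hierarchical. Any set of at most $2^T-2$ items omits both copies of some edge $e$, so its matrix is a principal submatrix of $\Sigma_{G-e}$. Since $\operatorname{td}(G-e)\le T$, that submatrix is $T$-hierarchical. Hence $f(T)\ge2^T-1$. ∎

## B Proof of Theorem 2

The first lemma is a simple form of the kernels of Agarwal et al. (2004). It uses a maximum-volume basis, as in Awerbuch and Kleinberg (2008).

**Lemma 2.** *Every finite set $Y$ in a space of dimension at most $T$ has a subset $P$ with $|P|\le m$ and $Y\subseteq\frac98\operatorname{aconv}P$.*

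*Proof.* Let $r$ be the dimension of the span of $Y$. If $r=0$, take $P=\emptyset$. Otherwise choose a basis $b_1,\dots,b_r\in Y$ of maximum volume. By Cramer's rule, the coordinates of every $y\in Y$ in this basis lie in $[-1,1]$.

Divide this cube into $(16r)^r$ cells of side $1/(8r)$. Let $P$ contain the basis and one point of $Y$ from each occupied cell. Every $y\in Y$ can then be written as $y'+\sum_ic_ib_i$ with $y'\in P$ and $\sum_i|c_i|\le1/8$. ∎

**Lemma 3.** *Any model returned by $\mathrm{Fit}(V,t,(L_j))$ is a solution of that subproblem at level $6\eta$.*

*Proof.* Use downward induction on $t$. The requirements on the grid, the layers and the first $t$ entries hold by construction. For each non-anchor $j$, the restriction of its returned row to $C$ lies in some $L_{jk}$.

Anchors load only on $C$, so any pair involving an anchor has residual at most $\beta$. Items in different components share only factors of $C$ and are not joined in Step 2. Their residual is therefore at most $6\eta$. Pairs within a component are covered by induction. The bounds on $\|x_j\|^2$ follow from the definition of a core for anchors, from the lists for singleton components, and by induction otherwise. ∎

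**Lemma 4.** *If a subproblem has a solution at level $\beta$ of size $p$, then $\mathrm{Fit}$ returns a model of size at most $p$.*

*Proof.* Use downward induction on $t$. Fix such a solution, with rows $x_j$. We construct a core from it and follow the algorithm on that core.

*Step 1: the core.* Start with $C=\{\rho_0,\dots,\rho_t\}$ and $Q=\emptyset$. Process nodes downwards, beginning with $\rho_t$.

At a node $k$, do the following for $s=1,2,3$. Let $U_s$ be the set of items of $v_k$ whose branch at $k$ does not meet $\bigcup_{s'<s}P_{ks'}$. By Lemma 2, choose $P_{ks}\subseteq U_s$ with at most $m$ items such that
$$x_j^{[k]}\in\tfrac98\operatorname{aconv}\{x_a^{[k]}:a\in P_{ks}\}\qquad(j\in U_s). \tag{8}$$
Add the three sets to $Q$. Then add to $C$ every child $l$ of $k$ for which $v_l$ meets the current $Q$, and process these children in turn.

The construction has two properties.

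- Each branch at $k$ meets at most one of $P_{k1},P_{k2},P_{k3}$.
- A child left out of $C$ never acquires an anchor, because nodes processed later have item sets disjoint from its own. Hence every anchor is assigned to a node of $C^+$.

When the children of $k$ are selected, all anchors in $v_k$ have been chosen at $k$ or at an ancestor. So at most $3m(T+1)$ children are selected. The tree $C$ has at most $(T+1)\{3m(T+1)\}^T$ nodes, and $|Q|\le3m|C|\le q$. With the rows $x_a$ of the solution, this is one of the cores enumerated.

*Step 2: the true rows survive.* For $j\notin Q$, let $k(j)$ be the deepest node of $C$ on its path, and put $y_j=x_j^{[k(j)]}$. This is the restriction of $x_j$ to $C$.

The branch of $j$ at $k(j)$ contains no anchor. Hence $j$ belongs to all three sets $U_s$ at that node, and (8) gives $y_j\in Z_{k(j)}$. Also $\|y_j\|\le\|x_j\|$, the first $t$ entries are unchanged, and $y_j\cdot x_a=x_j\cdot x_a$ for each anchor $a$. Therefore
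$$y_j\in L_{j,k(j)}. \tag{9}$$

*Step 3: all listed rows give nearly the same inner products.* Let $y\in L_{jk'}$ for any $k'\in C^+$, and put $\omega=y-y_j$. By (9) and the definition of the lists,
$$|\omega\cdot x_a|\le2\beta\qquad(a\in Q).$$

Fix any $k\in C^+$. The vector $\omega$ is supported on the two paths $\pi(k')$ and $\pi(k(j))$, which together enter at most two children of $k$. By the first property in Step 1, some $P_{ks}$ has no item below either of these children. For $a$ in this set, $x_a-x_a^{[k]}$ and $\omega$ have disjoint supports, so
$$|\omega\cdot x_a^{[k]}|=|\omega\cdot x_a|\le2\beta .$$
The definition of $Z_k$ now gives
$$|\omega\cdot z|\le\tfrac94\beta\qquad\text{for all }k\in C^+\text{ and }z\in Z_k. \tag{10}$$

Take any $y\in\bigcup_kL_{ik}$ and $y'\in\bigcup_kL_{jk}$. Both $y'$ and $y_i$ lie in $\bigcup_kZ_k$. Applying (10) twice,
$$|y\cdot y'-y_i\cdot y_j|\le|(y-y_i)\cdot y'|+|y_i\cdot(y'-y_j)|\le\tfrac92\beta. \tag{11}$$

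*Step 4: the components.* Suppose that distinct non-anchors $i$ and $j$ have no common factor outside $C$ on their paths. Then $y_i\cdot y_j=x_i\cdot x_j$, which is within $\beta$ of $S_{ij}$. By (11), every listed pair has residual at most $11\beta/2=6\eta$. So $i$ and $j$ are not joined.

Consider the nodes $l\notin C$ whose parent is in $C^+$. Their sets $v_l$ are disjoint, and every edge of the graph lies within one of them. A component $W$ with at least two items thus lies in a single such $v_l$. Let $k$ be the parent of $l$. Then $d(k)<T$, and $k(j)=k$ for all $j\in W$.

By (9), the restriction of our solution to $W$ solves the subproblem $(W,d(k)+1,(L_{jk}\times\Gamma))$ at level $\beta$. Since $d(k)+1>t$, induction provides an option of size at most $\sum_{j\in W}d(\tau(j))$.

For a singleton component $\{j\}$, (9) provides an option of size $d(k(j))\le d(\tau(j))$. When $t=T$ there are no factors outside $C$, so only this case occurs, which starts the induction. The anchors keep their nodes. Summing over anchors and components gives size at most $p$. ∎

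*Proof of Theorem 2.* Part (a) follows from Lemma 3.

For (b), the rows of the given model satisfy $\|x_j\|^2\le S_{jj}+\eta\le4$. Round every loading towards zero onto $\Gamma$. No norm increases, and each row moves by at most $\sqrt T\eta/(44T)\le\eta/44$. Each inner product therefore changes by at most $\eta/11$. The rounded model is a solution at level $\beta$ of the same size, and Lemma 4 applies.

For (c), one call enumerates at most $2^{O(q^2)}(J+1)^q|\Gamma|^{qT}$ cores, and $|\Gamma|\le176T/\eta+1$. Membership in $Z_k$ is a linear feasibility problem of size polynomial in $q$, which can be solved in $2^{\mathrm{poly}(q)}$ operations. The lists and the graph are then found by enumeration.

Each core makes at most $Jq$ recursive calls. The value of $t$ increases in each call, so the recursion has at most $T+1$ levels. The total is $(2+J/\eta)^{\mathrm{poly}(q)}$, and $q=2^{O(T^2\log(T+1))}$. ∎

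## C Proofs of Theorem 3 and Corollary 1

Under Condition 1, the entries of $S$ lie in $[-2,2]$.

(a) The identity matrix is a model of size zero, so $\Delta_p\le1$. The least multiple of $\varepsilon$ that is at least $\Delta_p+\varepsilon$ is at most $\Delta_p+2\varepsilon\le2$. At this tolerance, Theorem 2(b) gives an output of size at most $p$. The first such output is thus within $6(\Delta_p+2\varepsilon)$ of $S$, and within $6\Delta_p+13\varepsilon$ of $\Sigma^*$.

(b) If $\Delta\le\xi$, some model fits $S$ at level $\xi+\varepsilon$, and the algorithm succeeds. Any output is within $6(\xi+\varepsilon)+\varepsilon$ of $\Sigma^*$.

(c) We have $\|S-\Sigma^\circ\|_\infty\le\eta$. The output therefore has size at most $p(H^\circ)$ and lies within $7\eta<\delta$ of $\Sigma^\circ$. By the definition of $\delta$, its hierarchy is $H^\circ$. ∎

For the corollary, Lemma 1 of Laurent and Massart (2000) implies that, for $0<u\le N$,
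$$\Pr\big(|\chi^2_N/N-1|>4\sqrt{u/N}\big)\le2e^{-u}.$$
Write the product of two coordinates as a quarter of the difference between their squared sum and their squared difference. The variances of the sum and the difference add to four. Hence $|S_{ij}-\Sigma^*_{ij}|\le4\sqrt{u/N}$ outside an event of probability at most $4e^{-u}$.

Take $u=\log(4J^2/\alpha)$, which is at most $N$ because $\varepsilon_N\le1/2$, and apply a union bound. The stated bound on $N$ is equivalent to $7\varepsilon_N<\delta$, so Theorem 3(c) applies with $\xi=0$. ∎

## D Proof of Proposition 1

For almost all loadings, the $p=p(H^\circ)$ free loadings are algebraically independent over $\mathbb Q$. Assume this. All matrix identities in this section concern off-diagonal entries only.

For distinct items $a,a',b,b'$, define the tetrad
$$t(R)=R_{ab}R_{a'b'}-R_{ab'}R_{a'b}.$$
Expanding gives
$$t(R+c\mu\mu^\top)=t(R)+c\,t'(R,\mu), \tag{12}$$
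where
$$t'(R,\mu)=R_{a'b'}\mu_a\mu_b+R_{ab}\mu_{a'}\mu_{b'}-R_{a'b}\mu_a\mu_{b'}-R_{ab'}\mu_{a'}\mu_b .$$

Let $R^k$ be the matrix on $v_k$ generated by factor $k$ and its descendants. None of its entries is zero.

If $k$ has exactly two children, then one of them, say $l$, has at least four items by C4. The matrix $R^l$ has two vanishing tetrads that involve different sets of four pairs. Indeed, if $l$ is a leaf, all tetrads vanish. Otherwise take $a,a'$ in one child of $l$ and $b,b'$ in another, each child having at least three items.

**Step 1: the loadings are algebraic over the covariances.** Let $\mathbb K$ be the field of reals algebraic over the field generated by the off-diagonal covariances. Proceed downwards. Suppose that $R^k$ has entries in $\mathbb K$, and let $\lambda$ be column $k$ of the loading matrix.

If $k$ has at least three branches, then $\lambda_a^2=R^k_{ab}R^k_{ac}/R^k_{bc}$ for $a,b,c$ in distinct branches. So $\lambda$ has entries in $\mathbb K$.

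Otherwise $k$ has two children $l,l'$, with $l$ as above. Fix $e\in v_{l'}$ and put $\mu_a=R^k_{ae}=\lambda_a\lambda_e$ for $a\in v_l$. On $v_l$ we have $R^l=R^k-\lambda_e^{-2}\mu\mu^\top$. For a tetrad vanishing on $R^l$, (12) gives
$$t(R^k)=\lambda_e^{-2}\,t'(R^k,\mu).$$
It also gives $t(R^k)=t'(R^l,\lambda)$, which is nonzero by algebraic independence. Thus $\lambda_e\in\mathbb K$, and the products between the two children give the other entries of $\lambda$. Subtracting $\lambda\lambda^\top$ continues the induction.

The covariances therefore generate a field of transcendence degree $p$. Suppose that a model on $H'$, with $p(H')\le p$, reproduces them. Then $p(H')=p$, and its free loadings are also algebraically independent.

**Step 2: every factor of $H^\circ$ occurs in $H'$.** Again proceed downwards. At a factor $k$, assume that its strict ancestors have been matched to factors of $H'$ with the same item sets and the same loadings up to sign. Assume also that every other factor of $H'$ meeting $v_k$ is contained in $v_k$.

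The factors of $H'$ contained in $v_k$ then generate $R^k$. Its entries are nonzero and the item sets are nested or disjoint, so one of these factors has item set $v_k$. Match it with $k$, and call its column $\lambda'$. If $k$ is a leaf, nothing more is needed.

Otherwise, no further factor of $H'$ inside $v_k$ meets two children of $k$. Suppose that one contains items $a,b$ from different children, and choose further items $a',b'$ from those respective children. The tetrad $t(R^k)$ is zero. By algebraic independence, it vanishes identically as a polynomial in the loadings of $H'$. Now set $\lambda'_{a'}=\lambda'_{b'}=1$, set the loadings of $a,b$ on the further factor to one, and set all others to zero. The tetrad equals one, a contradiction.

It follows that $\lambda'_a\lambda'_b=\lambda_a\lambda_b$ whenever $a$ and $b$ are in different children. With at least three children, this gives $\lambda'=\pm\lambda$.

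With two children $l,l'$ as above, it gives $\lambda'=\theta\lambda$ on $v_l$ and $\lambda'=\lambda/\theta$ on $v_{l'}$, for some $\theta\ne0$. Let $R'$ be generated by the factors of $H'$ inside $v_l$. Then
$$R'=R^l+(1-\theta^2)\lambda\lambda^\top\quad\text{on }v_l .$$
The ratios $R^l_{ij}/(\lambda_i\lambda_j)$ differ between pairs, so $R'$ vanishes on at most one pair. Its nonzero entries thus connect $v_l$, and some factor of $H'$ has item set $v_l$. By algebraic independence, no entry of $R'$ vanishes.

Write $R^l=R'+c\lambda'\lambda'^\top$ with $c=1-\theta^{-2}$. The two vanishing tetrads of $R^l$ give
$$t_r(R')+c\,t'_r(R',\lambda')=0,\qquad r=1,2.$$
Eliminating $c$,
$$t_1(R')\,t'_2(R',\lambda')=t_2(R')\,t'_1(R',\lambda').$$
The quadratic forms $t'_1(R',\cdot)$ and $t'_2(R',\cdot)$ have different sets of four monomials, so they are linearly independent. The entries of $\lambda'$ are algebraically independent over the field generated by $R'$. Therefore $t_1(R')=0$ and $t'_1(R',\lambda')\ne0$. This gives $c=0$, so $\lambda'=\pm\lambda$, and the induction continues.

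The matched factors already have total size $p$. Hence $H'$ has no other factor, and $H'=H^\circ$. ∎

## E Proof of Theorem 4

Suppose that $\operatorname{td}(G)\le T$. Place an elimination forest of height at most $T$ below the root $0$. Assign the items of each vertex to that vertex, and the items of each edge to its lower endpoint. The vectors defining $\Sigma_G$ are then the rows of an exact model.

Conversely, suppose that a model with at most $T$ layers fits $\Sigma_G$ at level $\eta=1/(200n^2)$. We show that $\operatorname{td}(G)\le T$, and may assume $T<n$.

For the two copies $j,j'$ of one vector,
$$\|x_j\|^2\ge2x_j\cdot x_{j'}-\|x_{j'}\|^2\ge1-3\eta .$$
So the Gram matrix of the rows is within $3\eta$ of $\Sigma_G$ in every entry, including the diagonal. Choose one row $z_u$ for each vertex and one row $x_e$ for each edge $e=uw$. Expanding the square gives
$$\big\|x_e-\tfrac35z_u-\tfrac45z_w\big\|^2\le3\eta\,(12/5)^2<18\eta. \tag{13}$$

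Put $g=1/(\sqrt2\,n)$. Let $l(u)$ be the deepest factor at which $z_u$ has absolute value at least $g$. It exists because $Tg^2<1-3\eta$.

For every edge $e=uw$, the factors $l(u)$ and $l(w)$ lie on a common path from the root. If they did not, $z_w$ would vanish at $l(u)$, $z_u$ would vanish at $l(w)$, and $x_e$ would vanish at one of the two. The left side of (13) would then be at least $9g^2/25=36\eta$.

Next fix a node $k$, and consider the vertices with $l(u)\in\pi(k)$. For these, $\|z_u-z_u^{[k]}\|^2\le Tg^2$. The Gram matrix of their vectors $z_u^{[k]}$ thus differs from the identity by at most $3\eta+Tg^2<1/n$ in each entry, so it is nonsingular. These vectors lie in a space of dimension at most $T$. Hence there are at most $T$ such vertices.

Order the vertices with equal $l(u)$ arbitrarily. Place $u$ above $w$ if $l(u)$ is a strict ancestor of $l(w)$, or if $l(u)=l(w)$ and $u$ comes first. By the last two paragraphs, this defines an elimination forest of height at most $T$.

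Finally, suppose that a polynomial-time algorithm achieves a residual factor $C(J)\ge1$, polynomial in $J$, using at most $1.0003\,T$ layers. Run it on $\Sigma_G$ with tolerance $1/\{200n^2C(J)\}$ for $T=1,\dots,n$. The least $T$ at which it succeeds satisfies
$$T\le\operatorname{td}(G)\le1.0003\,T .$$
By the theorem of Bonnet et al. (2025) quoted in Section 3, this implies P = NP. ∎

## References

Agarwal, P. K., Har-Peled, S., and Varadarajan, K. R. (2004). Approximating extent measures of points. *Journal of the ACM*, 51, 606–635.

Agarwala, R., Bafna, V., Farach, M., Paterson, M., and Thorup, M. (1999). On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM Journal on Computing*, 28, 1073–1085.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 97–114.

Bonnet, É., Neuen, D., and Sokołowski, M. (2025). Treedepth inapproximability and exponential ETH lower bound. arXiv:2507.13818.

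Briański, M., Koutecký, M., Král', D., Pekárková, K., and Schröder, F. (2024). Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. *Mathematical Programming*, 208, 497–531.

Carroll, J. B. (1993). *Human Cognitive Abilities*. Cambridge University Press.

Chan, T. F. N., Cooper, J. W., Koutecký, M., Král', D., and Pekárková, K. (2022). Matrices of optimal tree-depth and a row-invariant parameterized algorithm for integer programming. *SIAM Journal on Computing*, 51, 664–700.

Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R., and Woodruff, D. P. (2017). Algorithms for $\ell_p$ low-rank approximation. *International Conference on Machine Learning*.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

Draisma, J. (2010). Finiteness for the $k$-factor model and chirality varieties. *Advances in Mathematics*, 223, 243–256.

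Drton, M., Sturmfels, B., and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probability Theory and Related Fields*, 138, 463–493.

Drton, M. and Xiao, H. (2010). Finiteness of small factor analysis models. *Annals of the Institute of Statistical Mathematics*, 62, 775–783.

Fang, G., Guo, J., Xu, X., Ying, Z., and Zhang, S. (2021). Identifiability of bifactor models. *Statistica Sinica*, 31, 2309–2330.

Gajarský, J. and Hliněný, P. (2015). Kernelizing MSO properties of trees of fixed height, and some consequences. *Logical Methods in Computer Science*, 11(1).

Gajarský, J., Pekárková, K., and Pilipczuk, M. (2025). Obstructions and dualities for matroid depth parameters. arXiv:2501.09689.

Holzinger, K. J. and Swineford, F. (1937). The bi-factor method. *Psychometrika*, 2, 41–54.

Huang, B., Low, C. J. H., Xie, F., Glymour, C., and Zhang, K. (2022). Latent hierarchical causal structure discovery with rank constraints. arXiv:2210.01798.

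Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 1302–1338.

MacCallum, R. C. and Tucker, L. R. (1991). Representing sources of error in the common-factor model. *Psychological Bulletin*, 109, 502–511.

Parshakova, T., Hastie, T., Darve, E., and Boyd, S. (2023). Factor fitting, rank allocation, and partitioning in multilevel low rank matrices. arXiv:2310.19214.

Pothen, A. (1988). The complexity of optimal elimination trees. Technical report, Pennsylvania State University.

Qiao, J., Chen, Y., and Ying, Z. (2025a). Exact exploratory bi-factor analysis: a constraint-based optimization approach. *Psychometrika*.

Qiao, J., Chen, Y., and Ying, Z. (2025b). Exploratory hierarchical factor analysis with an application to psychological measurement. arXiv:2505.09043.

Schmid, J. and Leiman, J. M. (1957). The development of hierarchical factor solutions. *Psychometrika*, 22, 53–61.

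Spearman, C. (1927). *The Abilities of Man*. Macmillan.

Sturma, N., Kranzlmueller, M., Portakal, I., and Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

Yung, Y.-F., Thissen, D., and McLeod, L. D. (1999). On the relationship between the higher-order factor model and the hierarchical factor model. *Psychometrika*, 64, 113–128.
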